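# Deciding Convergence of Alternating Resource Planning and Request Scheduling in Edge Networks Is PSPACE-Complete with One User and One Cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiang, Elias, Martignon, Di Nitto and Niyato model the planning of a mobile edge network as a Stackelberg game, and solve it by letting the operator and the users respond to each other in turn. They state that this iteration always converges. We show that, among connected undirected topologies, the statement holds exactly for trees. On every other such topology with $N$ nodes, suitable data and a suitable starting schedule make the iteration oscillate forever, or converge only after $2^{\Omega(N)}$ rounds, with a single user. For binary-encoded data and one user, deciding convergence is PSPACE-complete on every polynomial-time constructible family of such topologies, including rings. The problem remains PSPACE-complete on directed two-hop networks with an equal initial split, with bandwidths and costs from a fixed finite set, and with an operator that solves only assignment problems. Finally, the iteration can have no fixed point even on a triangle. With binary-encoded data, deciding whether it has one is $\Sigma_2^p$-hard.**

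***Index Terms*—Edge computing, network planning, Stackelberg game, best-response dynamics, computational complexity.**

## I. Introduction

In a Mobile Edge Computing (MEC) network, the operator chooses capacities and routes to suit the traffic, and the users spread their traffic to suit the capacities and routes. A natural way to reconcile the two decisions is to alternate between them until neither changes.

Xiang et al. [1] develop this approach for networks of arbitrary topology. Their operator (the *leader*) sets prices, installs computation capacity and routes each piece of a request on one path. Their users (the *followers*) split requests so as to minimize payments plus M/M/1 latencies. Algorithm 2 of [1] alternates between the two problems. It is stated to converge to a local Stackelberg equilibrium [1, Lemma 5], using $O(1/\epsilon)$ rounds for accuracy $\epsilon$ [1, Sec. VII-C]. The reason indicated there is that the installed capacities can only decrease.

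In this paper, we ask how far such a guarantee can extend. The capacities do settle, but the routes need not. One cycle in the network is enough for the routes to carry out an arbitrary space-bounded computation. All our lower bounds use a single follower, so they do not depend on the order of the followers' moves or on a choice among their equilibria.

Our contributions are the following.

- We prove that the algorithm converges for all data and all starts on a connected undirected topology if and only if that topology is a tree. Every other such topology with $N$ nodes also admits convergent runs of $2^{\Omega(N)}$ rounds (Theorem 1).
- We prove that deciding convergence from a given start, with one follower and binary-encoded data, is PSPACE-complete on every polynomial-time constructible family of connected non-tree topologies (Theorem 2).
- We obtain PSPACE-completeness and exponentially long runs on directed two-hop networks with bounded bandwidths and costs, starting from an equal split. The runs tolerate a fixed additive error in every follower step (Theorem 3).
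- We prove that deciding whether any fixed point exists is $\Sigma_2^p$-hard, for binary-encoded data on a triangle with leaves (Theorem 4). We also give a three-node instance with no fixed point.

Thus [1, Lemma 5] is false as printed, and no bound that depends only on the accuracy limits the number of rounds. Our results do not concern the existence of a global Stackelberg equilibrium [1, Lemma 4], which need not be a fixed point of the iteration.

Section II discusses related work, Section III outlines the approach, and Section IV gives the model. Section V develops the main tool. Sections VI and VII treat convergence and existence. Section VIII presents the three-node example, and Section IX concludes.

## II. Related Work

Alternating between a design problem and a traffic equilibrium is a classical heuristic in transportation planning. Its fixed points are known to be Nash rather than Stackelberg solutions [2], [3]. In communication networks, similar interactions arise between traffic engineering and overlay routing [4], [5] or server selection [6]. These are the closest studies of the phenomenon considered here. In particular, Zhang et al. [4] prove stability for a simple network and exhibit oscillations in more general ones. Oscillation between an operator and its users is therefore not itself new.

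PSPACE-completeness is known for BGP convergence and for sink equilibria of games with many players [7], [8]. It is also known for predicting the simplex method with Dantzig's rule [9] and the $k$-means method [10]. We borrow from these works the idea of making an algorithm simulate a space-bounded machine. Here the simulation has only two players, one of whom solves a strictly convex program, and it must fit into an arbitrary prescribed graph.

The existence of equilibria is $\Sigma_2^p$-complete for integer programming games [11] and $\Sigma_2^p$-hard for games among Stackelberg leaders [12]. Lee et al. [13] study the complexity of best-response dynamics in integer programming games. Those reductions design the players' objectives and constraints, whereas ours must use the routing costs and queueing delays of [1].

To our knowledge, neither the topological characterization nor the complexity results below were known for the algorithm of [1].

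## III. Approach Overview

Suppose that the ingress node has two outgoing links, one cheap and narrow, the other expensive and wide. The leader packs as much traffic as it can onto the cheap link. Since pieces are unsplittable, this is a subset-sum problem. The follower then sees congestion on that link and shrinks the pieces that use it.

We choose the data so that each piece off the cheap link is one unit larger than it would be on it. Among the solutions of the subset-sum problem, the leader then prefers the one that brings in the most new pieces, as long as they fit in the spare bandwidth. We call the resulting process on sets a *switching system*. We show that switching systems can iterate any Boolean circuit, and that every large enough connected graph with a cycle can run a given switching system.

This construction uses large numbers. A second one avoids them by storing the state of a finite automaton in the size of a piece.

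## IV. System Model

### A. Plans and Schedules

We use the model of [1]. The network is a directed graph with $N$ nodes. Link $e$ has bandwidth $B_e$ and cost $\phi_e>0$ per unit of flow. An *instance on* a simple undirected graph $H$ has two opposite links, with equal bandwidth and equal cost, for each edge of $H$.

A node $v$ is either closed or opened at a capacity $D_v$ from a finite set $\mathcal L$ of levels. Opening it costs $\theta_vD_v$, where $\theta_v>0$, and the total capacity is limited by a budget $P$. There are $K$ followers, and follower $k$ has an ingress node $s^k$ and a rate $\lambda^k$. All data are rational.

A *schedule* $x$ splits each $\lambda^k$ into pieces $x^{kv}\ge0$, where $x^{kv}=q^{kv}\lambda^k$ in the notation of [1]. A *plan* $z$ specifies:

- the enabled pieces, and a simple path from $s^k$ to $v$ for each of them;
- a level for each node that has an enabled piece;
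- prices within given bounds.

A schedule is *compatible* with a plan if only enabled pieces are positive and the load of every link and every open node is below its capacity. The constraints of [1] also allow equality, at infinite latency. This makes no difference in our lower bounds.

### B. Leader and Follower Steps

*Leader step.* Given $x$, the leader maximizes revenue minus capacity and routing costs, over the compatible plans that enable exactly the positive pieces. This problem separates into three parts. Prices are set to their upper bounds, which we simply call the prices. Each loaded node receives the smallest level above its load. The paths minimize $\sum_e\phi_e\ell_e$, where $\ell_e$ is the load of link $e$.

In case of ties, the leader keeps its current plan if it is optimal, and otherwise takes the lexicographically first optimal plan. The runs that we construct have no ties.

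*Follower step.* Given $z$, the followers move to an equilibrium of their game, and stay where they are if they are already at one. When $K=1$ we omit the index $k$. The follower then minimizes

$$\Phi(x)=\sum_{v\text{ open}}\Big(p_vx_v+\frac{w_p}{D_v-x_v}\Big)+\sum_{e\text{ used by }z}\frac{w_l}{B_e-\ell_e}\tag{1}$$

over the compatible schedules. The function $\Phi$ is strictly convex and tends to infinity when a load approaches its capacity, so it has a unique minimizer.

A *run* starts from a schedule $x_0$ that is compatible with some plan. Round $t$ computes $z_t$ from $x_{t-1}$, and then $x_t$ from $z_t$. This is Algorithm 2 of [1].

A pair $(z,x)$ is a *stable state* if $z$ is an optimal leader response to $x$ and $x$ is a follower equilibrium for $z$. Only finitely many plans can occur. Hence a run converges if and only if it reaches a stable state.

In our constructions the budget is large enough not to matter, the $\theta_v$ are arbitrary, and $w_p=w_l=1$ unless stated otherwise. For a vector $a$ and a set $S$, we write $a(S)=\sum_{i\in S}a_i$.

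## V. Switching Systems

### A. Definition

A *switching system* consists of a set $I$ of $M$ items with positive integer weights $a_i$, a positive integer target $T$, and an integer radius $m\ge1$. Its family of states is

$$\mathcal F=\{S\subseteq I: a(S)=T\}.$$

For $S,S'\in\mathcal F$, we write $S\to S'$ if $S'$ is the unique maximizer of $|S''\setminus S|$ among the sets $S''\in\mathcal F$ with $|S''\setminus S|\le m$. No member of $\mathcal F$ contains another. Therefore $S\to S$ holds exactly when every other member $S''$ has $|S''\setminus S|>m$.

We specify $\mathcal F$ by linear equations in the 0/1 indicators of the items, using the standard digit encoding [14].

**Lemma 1.** *Suppose that a nonempty family $\mathcal F$ of nonempty sets is the set of 0/1 solutions of integer linear equations, one of which has a positive coefficient for every item. Then weights and a target that define $\mathcal F$ can be computed in polynomial time.*

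*Proof.* Let equation $r$ have coefficients $A_{ri}$ and right side $b_r$, and list the positive equation last. Put $C=2+\sum|A_{ri}|+\sum|b_r|$, $a_i=\sum_rA_{ri}C^r$ and $T=\sum_rb_rC^r$. An integer combination of powers of $C$, with coefficients of absolute value below $C$, has the sign of its leading nonzero coefficient. Hence $a_i>0$, and $a(S)=T$ if and only if $S$ satisfies every equation. ∎

### B. Simulating a Circuit

We use circuits of NAND gates, and give each gate one auxiliary wire. For input bits $\alpha,\alpha'$, the equation

$$\alpha+\alpha'+2\gamma=2+\gamma'\tag{2}$$

has exactly one solution $(\gamma,\gamma')\in\{0,1\}^2$, and in it $\gamma=\mathrm{NAND}(\alpha,\alpha')$. The auxiliary wire carries $\gamma'$. The wires of a circuit are its inputs, its gate outputs and its auxiliary wires.

**Lemma 2.** *Let $F:\{0,1\}^n\to\{0,1\}^n$ and $c^*\in\{0,1\}^n$. Given a circuit with $g$ wires that computes $F(c)$ and tests whether $c=c^*$, one can construct in polynomial time a switching system with $7g+15n+13$ items and the following properties. Its states are distinct sets $S(j,c)$, for $j\in\mathbb Z_3$ and $c\in\{0,1\}^n$. They satisfy $S(0,c^*)\to S(0,c^*)$ and*

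$$S(j,c)\to S(j+1,F(c))\qquad\text{for all }(j,c)\ne(0,c^*).$$

*Proof.* Put $m=g+3n+3$. For each $j\in\{0,1,2\}$, create:

- a phase item $h_j$;
- wire items $\xi(j,\omega,b)$, for each wire $\omega$ and bit $b$;
- register items $r(j,l,b)$, for $1\le l\le n$ and each bit $b$;
- a block $X_j$ of $(2-j)(n+1)$ items and a block $Y_j$ of $j(n+1)$ items.

Add one block $Z$ of $m+1$ items. This gives the stated total. Phase indices are read modulo 3.

The set $S(j,c)$ consists of:

- the item $h_j$;
- for each wire $\omega$, the item $\xi(j,\omega,b)$, where $b$ is the value of $\omega$ on input $c$;
- for each $l$, the items $r(j,l,c_l)$ and $r(j+1,l,F(c)_l)$;
- the blocks $X_j$, $Y_j$ and $Y_{j-1}$;
- the block $Z$, unless $(j,c)=(0,c^*)$.

*Equations.* Identify each item with its indicator. Let $\mathrm{in}_l$, $\mathrm{out}_l$ and $\mathrm{test}$ denote the input, output and test wires. Impose

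$$h_0+h_1+h_2=1,\qquad \xi(j,\omega,0)+\xi(j,\omega,1)=h_j,$$

$$r(j,l,b)=\xi(j,\mathrm{in}_l,b)+\xi(j-1,\mathrm{out}_l,b).$$

For each $j$ and each gate, impose (2) on the indicators $\xi(j,\cdot,1)$, with the constant term 2 replaced by $2h_j$. Require each item of $X_j$ to equal $h_j$, each item of $Y_j$ to equal $h_j+h_{j+1}$, and each item of $Z$ to equal $1-\xi(0,\mathrm{test},1)$.

A solution is determined by its phase and its input bits, so the solutions are exactly the sets $S(j,c)$. The number $n_j=|S(j,c)\cup Z|\le M$ does not depend on $c$. Every solution $S$ therefore also satisfies

$$|S|+\sum_j(M-n_j)h_j+(m+1)\,\xi(0,\mathrm{test},1)=M.$$

This equation has a positive coefficient for every item, so Lemma 1 applies.

*Transitions.* Let $S=S(j,c)$ with $(j,c)\neq(0,c^*)$, so that $Z\subseteq S$. Let $S'=S(j',c')$, and let $\mathrm{dist}$ denote Hamming distance.

If $j'=j+1$, then

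$$|S'\setminus S|=1+g+n+\mathrm{dist}(c',F(c))+|X_{j+1}|+|Y_{j+1}|=m+\mathrm{dist}(c',F(c)).$$

If $j'=j-1$, then

$$|S'\setminus S|=1+g+n+\mathrm{dist}(F(c'),c)+|X_{j-1}|+|Y_{j+1}|.$$

For $j=0$ and $j=2$, the last two terms sum to $n+1$, and the total is less than $m$. For $j=1$ they sum to $4(n+1)$, and the total exceeds $m$.

If $j'=j$, then $|S'\setminus S|\le g+2n<m$.

Hence $S(j+1,F(c))$ is the only state with $|S'\setminus S|=m$, which proves the transition. Finally, every state other than $S(0,c^*)$ contains the $m+1$ items of $Z$. So $S(0,c^*)\to S(0,c^*)$. ∎

### C. The Follower's Response

Given $m\ge1$, find by bisection a rational $\tau>1$ such that

$$\beta:=\frac{\tau^4-1}{4\tau}\in\Big[m+\frac14,\ m+\frac34\Big],\qquad\text{and put}\qquad\sigma:=\frac{\tau^2-1}{2}.$$

Since $\beta\ge5/4$, we have $\tau>\sqrt3$ and so $\sigma>1$. Direct substitution gives

$$\frac1{\sigma^2}=\frac1{(\sigma+1)^2}+\frac1{\beta^2}.\tag{3}$$

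Thus a queue with spare capacity $\sigma$ has the same marginal delay as two queues in series with spare capacities $\sigma+1$ and $\beta$. The next lemma lets us ignore queues of very large capacity.

**Lemma 3.** *Fix a plan for one follower, a set $I$ of $M$ enabled pieces, and numbers $u_i\le U$ such that $x_i<u_i$ for all $i\in I$ in every compatible schedule. Put $\varepsilon=1/(64MU^3)$. Suppose that on compatible schedules $\Phi=\Phi_0+\Phi_1$, where $0\le\Phi_1\le\varepsilon$ and the function $\Phi_0-\sum_{i\in I}1/(u_i-x_i)$ is convex and differentiable. If all partial derivatives of $\Phi_0$ are equal at a compatible schedule $\bar x$, then the minimizer $x$ of $\Phi$ satisfies*

$$\sum_{i\in I}|x_i-\bar x_i|\le\frac18.\tag{4}$$

*Proof.* Both schedules have total $\lambda$, so $\nabla\Phi_0(\bar x)\cdot(x-\bar x)=0$. The second derivative of $1/(u_i-x_i)$ is at least $2/U^3$. Therefore

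$$U^{-3}\sum_{i\in I}(x_i-\bar x_i)^2\le\Phi_0(x)-\Phi_0(\bar x)\le\Phi(x)-\Phi(\bar x)+\varepsilon\le\varepsilon.$$

The Cauchy–Schwarz inequality gives (4). ∎

## VI. Convergence Analysis

### A. Trees

On trees, the monotonicity argument indicated in [1] is valid.

**Lemma 4.** *On a tree, every run converges within $N(|\mathcal L|+K)+1$ rounds.*

*Proof.* For $t\ge1$, the schedule $x_t$ is compatible with $z_t$. Hence $z_{t+1}$ enables no new piece and raises no level. Paths are unique and prices do not change. Every change of plan therefore disables a piece or lowers a level, which can happen at most $NK+N|\mathcal L|$ times. When $z_{t+1}=z_t$, the pair $(z_t,x_t)$ is stable. ∎

### B. Networks with a Cycle

**Lemma 5.** *Let $H$ be a connected graph with $N$ nodes that contains a cycle. Given a switching system with $M\le2N/3$ items, one can construct in polynomial time a single-follower instance on $H$ with the following property. There are distinct plans $z^S$ and polynomial-time computable schedules $\bar x^S$, for $S\in\mathcal F$, such that whenever $S_0\to S_1\to S_2\to\cdots$, the run from $\bar x^{S_0}$ has $z_t=z^{S_t}$ for all $t\ge1$.*

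*Proof.* *Topology.* Choose a connected spanning subgraph $H'$ with exactly one cycle. Deleting the edges of this cycle leaves at least three trees, each containing one cycle node. Let the ingress $s$ be the cycle node of a smallest tree. At least $2N/3$ nodes lie outside that tree, and we identify $I$ with $M$ of them.

Let $e_1,e_2$ be the cycle edges at $s$. Each $i\in I$ is joined to $s$ by exactly two simple paths in $H'$. One uses $e_1$ and the other uses $e_2$.

*Data.* Take $\beta$ and $\sigma$ from Section V-C. Multiply all weights and the target by an integer $Q\ge M+m+\sigma+2$, which does not change $\mathcal F$. Put

$$u_i=a_i+\sigma+1,\qquad \lambda=2\sum_iu_i,\qquad W=\lambda+\frac{2N+1}{\varepsilon},$$

where $\varepsilon$ is as in Lemma 3 with $U=\max_iu_i$. The remaining data are as follows.

- The levels are the numbers $u_i$ and $W$.
- The price is $1+\sigma^{-2}$ at $s$, and 1 elsewhere.
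- Edge $e_1$ has bandwidth $T+\beta$, the other edges of $H'$ have bandwidth $W$, and edges outside $H'$ have bandwidth 1.
- Edge $e_1$ has cost 1, edge $e_2$ has cost 2, and all other edges have cost $1/(4N\lambda)$.

For $S\subseteq I$, the plan $z^S$ opens $s$ at level $W$ and each $i\in I$ at level $u_i$. It routes piece $i$ through $e_1$ if $i\in S$, and through $e_2$ otherwise. For $S\in\mathcal F$, define

$$\bar x^S_i=\begin{cases}a_i,&i\in S,\\ a_i+1,&i\in I\setminus S,\end{cases}\qquad \bar x^S_s=\lambda-\sum_{i\in I}\bar x_i^S.$$

*Follower step.* Let $S\in\mathcal F$. Under $z^S$, we have $\Phi=\Phi_0+\Phi_1$ with

$$\Phi_0(x)=(1+\sigma^{-2})x_s+\sum_{i\in I}\Big(x_i+\frac1{u_i-x_i}\Big)+\frac1{T+\beta-x(S)}.$$

The remainder $\Phi_1$ consists of at most $2N+1$ delays of queues with capacity $W$, so $0\le\Phi_1\le\varepsilon$. The schedule $\bar x^S$ is compatible with $z^S$. By (3), every partial derivative of $\Phi_0$ at $\bar x^S$ equals $1+\sigma^{-2}$. Lemma 3 shows that the follower's response satisfies (4) with $\bar x=\bar x^S$.

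*Leader step.* Let $x$ be any schedule supported on $I\cup\{s\}$ that satisfies (4) with $\bar x=\bar x^S$. Then $u_i-Q<x_i<u_i$. Distinct values among the $u_i$ differ by at least $Q$, so node $i$ receives level $u_i$. Since $x_s>\sum_iu_i$, node $s$ receives level $W$. Every piece exceeds 1, so edges outside $H'$ cannot be used. The leader therefore chooses some $z^{S'}$ with $S'\subseteq I$.

The load $x(S')$ of $e_1$ is within $1/8$ of the integer

$$\mathrm{val}(S')=a(S')+|S'\setminus S|.$$

By the choice of $\beta$, the plan $z^{S'}$ is compatible with $x$ if and only if $\mathrm{val}(S')\le T+m$. Its routing cost is $2x(I)-x(S')$ plus a term in $[0,1/4]$. A larger value of $\mathrm{val}$ thus gives a strictly smaller cost.

If $a(S')>T$, then $\mathrm{val}(S')\ge T+Q>T+m$. If $a(S')<T$, then $\mathrm{val}(S')\le T-Q+M<T=\mathrm{val}(S)$. So the leader maximizes $|S'\setminus S|$ over $S'\in\mathcal F$, subject to $|S'\setminus S|\le m$. When $S\to S'$, its unique optimal plan is $z^{S'}$. The lemma follows by induction on $t$. ∎

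**Theorem 1.** *Let $H$ be a connected graph with $N$ nodes. All runs of all instances on $H$ converge if and only if $H$ is a tree. If $H$ is not a tree, then some single-follower instance on $H$ has a non-convergent run, and some single-follower instance on $H$ has a run that converges only after $2^{\Omega(N)}$ rounds. The constant in the exponent does not depend on $H$.*

*Proof.* Lemma 4 covers trees. Otherwise $N\ge3$. The system with two items of weight 1 and $T=m=1$ has $\{1\}\to\{2\}\to\{1\}$, and Lemma 5 turns it into a non-convergent run.

For the last claim, let $F$ increment an $n$-bit counter and stop at $c^*=1^n$. This needs $O(n)$ wires. Lemmas 2 and 5 therefore apply with $n=\Omega(N)$. The run that starts from $S(0,0^n)$ converges, and takes at least $2^n-1$ rounds to do so. ∎

**Remark.** For one follower on a graph with exactly one cycle, the exponent is optimal up to a constant factor when $|\mathcal L|$ is polynomial in $N$. As in Lemma 4, a run sees at most $N(|\mathcal L|+1)+1$ combinations of levels and enabled pieces. Each has at most $2^N$ routings, and a convergent run repeats no plan before it becomes stable.

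### C. Complexity Analysis

The problem CONVERGENCE takes a single-follower instance and a rational starting schedule, encoded in binary, and asks whether the run converges.

**Lemma 6.** *CONVERGENCE is in PSPACE.*

*Proof.* Plans have descriptions of polynomial length. The follower's response to a plan is the unique schedule that satisfies the Karush–Kuhn–Tucker conditions of (1). After introducing a variable for the reciprocal of each spare capacity, these conditions form a polynomial-size system of polynomial equations and inequalities.

The sign of a rational affine function at the follower's response can therefore be determined in the existential theory of the reals, which is decidable in polynomial space [15]. Such sign tests decide which pieces are positive, whether a plan is compatible, and which of two plans is more profitable. By enumerating all plans, we compute $z_{t+1}$ from $z_t$ in polynomial space. It suffices to iterate this map for as many rounds as there are plans, and then test whether it has reached a fixed point. ∎

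**Theorem 2.** *Let $H_1,H_2,\dots$ be connected graphs, each containing a cycle, such that $H_N$ has at least $N$ nodes and can be constructed in time polynomial in $N$. Then CONVERGENCE is PSPACE-complete for instances on these graphs.*

*Proof.* Consider the following problem: given a circuit for $F$ and points $c_0,c^*$ with $F(c^*)=c^*$, decide whether the orbit of $c_0$ reaches $c^*$. It is PSPACE-hard, because $F$ can be the transition function of a polynomial-space machine with a unique accepting configuration.

In the system of Lemma 2, the sequence that starts at $S(0,c_0)$ changes phase in every step until it reaches $S(0,c^*)$. Since $F(c^*)=c^*$, it reaches that state if and only if the orbit reaches $c^*$. Apply Lemma 5 to $H_{2M}$. Membership follows from Lemma 6. ∎

### D. Bounded Data

Theorem 2 uses exponentially large numbers and a specially chosen start, and its leader faces a subset-sum problem. We now remove these three features, at the price of choosing the topology ourselves.

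An *automata system* consists of $n$ synchronous agents and some channels. Each agent has states from $\{0,\dots,r\}$ and starts in state 0. In each state, it idles, writes to a specified channel, or reads a specified channel. Idle and write states have one successor. A read state has two, and the choice depends on whether the channel is being written in that step. A *halting* state is an idle state that is its own successor.

We call a system *regular* if, in every step of its execution, each channel has at most one writer and at most one reader, and each agent that has not halted changes state.

**Lemma 7.** *There is a constant $r\ge1$ for which it is PSPACE-hard to decide whether all agents of a regular system eventually halt. For the same $r$, some regular systems with $n$ agents halt, but only after $2^{\Omega(n)}$ steps.*

*Proof.* Fix a deterministic one-tape machine that decides quantified Boolean formulas in linear space. This language is PSPACE-complete [16]. Use one agent per tape cell and one channel per pair of adjacent cells. Encode the content of a cell, including the state of the head if it is present, by a nonzero word of constant length $\ell$.

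Time is divided into periods, each made of four blocks of $\ell$ steps. In the first two blocks, the even cells send their words to the right and then to the left. In the last two, the odd cells do the same. The sender writes for a 1 and idles for a 0, while the receiver reads. A cell without a partner idles. At the end of the period, each cell updates its content according to the machine.

A cell halts if it then holds the accepting state, or if it has received the all-zero word. An agent stores only a clock modulo $4\ell$ and three words, so it has constantly many states. The system is regular. If the machine accepts, halting spreads to all cells. Otherwise no cell halts. A machine that runs a binary counter gives the second claim. ∎

**Theorem 3.** *CONVERGENCE remains PSPACE-complete under all of the following restrictions.*

1. *The network is directed and acyclic, and every path has at most two links.*
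2. *There is one level and one price. These, the bandwidths and the link costs belong to a fixed finite set, and $\lambda=O(N)$.*
3. *The run starts from the equal split among the sink nodes.*

*In the hard instances, every leader step is an assignment problem with a unique optimum. For a fixed $\eta>0$, the sequence of plans is unchanged if each follower step is computed with error at most $\eta$ in each enabled piece. Under the same restrictions, there are convergent runs in which some piece changes by more than 1 in each of the first $2^{\Omega(N)}$ rounds.*

*Proof.* Take a regular system from Lemma 7. Give state $q$ the *label* $2q$, and put $R=2r$ and $\eta=1/(48R)$. The proof works for every $\Lambda\ge7R$, and for the theorem we take $\Lambda=7R$. The only level is $L=\Lambda+5R$, and the price is 1.

*Constants.* For each label $\rho$, we choose a rational number $b_\rho\ge2R$ and define the increasing function

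$$G_\rho(t)=\frac2{(5R-t)^2}+\frac1{(b_\rho-t)^2},\qquad -1\le t\le R+1.$$

Set $b_0=2R$. For $0<\rho\le R$, the number $G_0(0)-2/(5R-\rho)^2$ lies in $(0,1/(4R^2))$. Hence the equation $G_\rho(\rho)=G_0(0)$ has a real solution $b_\rho>2R$. We replace this solution by a close enough rational. By continuity, there is then a constant $\eta'\in(0,\eta)$ such that

$$G_\rho(\rho-\eta)<G_0(t)<G_\rho(\rho+\eta)\quad\text{for all labels }\rho\text{ and all }|t|\le\eta'.\tag{5}$$

*Options.* Give each idle or write state of each agent one *option*. Give each read state two options: a primary one for an unwritten channel, and a *fallback* for a written channel. For an option $o$, let $\rho_o$ be the label of its state and $\rho_o'$ the label of the corresponding successor. Put $\delta_o=1$ if $o$ is a fallback, and $\delta_o=0$ otherwise. Define

$$\mu_o=1+2\rho_o+\frac{\rho_o^2+\delta_o}{\Lambda}.$$

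*Network.* There are three layers: the ingress, the *slots* and the *servers*. The ingress has a link of bandwidth $L$ and cost 1 to every slot. Every link from a slot to a server carries a label $\rho$ and has bandwidth $\Lambda+b_\rho$.

Each agent is a server, and each channel is a slot. Each option $o$ has its own *home* slot, its own *messenger* server, and a *target* slot. The target is the channel if $o$ is a write option or a primary read option. Otherwise it is a new private slot. Option $o$ contributes three links:

| From | To | Cost | Label |
|---|---|---|---|
| home of $o$ | agent of $o$ | $2R+1-2\rho_o$ | $\rho_o'$ |
| home of $o$ | messenger of $o$ | $1$ | $0$ |
| target of $o$ | messenger of $o$ | $1+\mu_o$ | $0$ |

Finally, add padding servers, each attached to its own slot by a link of cost 1 and label 0. Add them until the total number $J$ of servers satisfies $(J-n)\eta'>n(R+1)$. Then $N=O(n)$. Put $\lambda=J\Lambda$.

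We say that a schedule *encodes* a configuration of the agents if it is supported on the servers, the piece of each agent with current label $\rho$ is within $2\eta$ of $\Lambda+\rho$, and the piece of every other server is within $2\eta$ of $\Lambda$. The equal split encodes the initial configuration.

*Leader step.* Let $x$ encode the current configuration. Each piece fits on every link. Two pieces never fit through one slot, because $2(\Lambda-1)>L$. The leader therefore assigns the servers to distinct adjacent slots at minimum cost.

In an optimal assignment, a messenger leaves its home only if its agent occupies that home. So the leader chooses one option for each agent, subject to the chosen targets being distinct. Let agent $v$ have current label $\rho$. Apart from terms common to all assignments, choosing option $o$, with messenger $v'$, costs

$$x_v(2R+1-2\rho_o)+x_{v'}\mu_o.$$

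The two coefficients are positive and sum to at most $6R$. Replacing $x_v$ by $\Lambda+\rho$ and $x_{v'}$ by $\Lambda$ thus changes this cost by at most $12R\eta=1/4$. After the replacement it equals

$$\big[(\Lambda+\rho)(2R+1)+\Lambda-\rho^2\big]+(\rho-\rho_o)^2+\delta_o.$$

The bracket does not depend on $o$. The remaining *score* is 0 for the non-fallback option of the current state, 1 for its fallback, and at least 4 for every option of another state.

Group the agents into pairs, each consisting of the writer and the reader of one channel, and singletons. The options followed by the automata system have distinct targets, by regularity.

- For a singleton, the option followed has score 0, and every other option has score at least 1.
- For a pair, the options followed have total score 1. The two agents cannot both use the channel, so every other feasible choice has total score at least 4.

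The error of $1/4$ per agent preserves both comparisons. Hence the unique optimal assignment chooses exactly the options followed by the automata system. Each agent is then served by a link that carries the label of its next state.

*Follower step.* The chosen paths are link-disjoint. A piece of size $\Lambda+t$ whose second link has label $\rho$ has marginal cost $1+G_\rho(t)$. By (5), for $|t|\le\eta'$ there is a unique $t_\rho\in(\rho-\eta,\rho+\eta)$ with $G_\rho(t_\rho)=G_0(t)$. It depends continuously on $t$, and $t_0=t$.

Give each piece the size $\Lambda+t_\rho$, where $\rho$ is the label of its second link. The total differs from $\lambda$ by $(J-n)t$ plus a term of absolute value at most $n(R+1)$. This difference changes sign on $[-\eta',\eta']$, so it vanishes for some $t$. The resulting schedule is compatible and has equal marginal costs, so it is the follower's optimum. It encodes the next configuration, even after a further error of $\eta$ in each piece.

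Each round therefore simulates one step. If all agents halt, the plan becomes constant. As long as some agent has not halted, its piece changes by at least $2-4\eta>1$ in every round. Lemmas 6 and 7 complete the proof. ∎

**Remark.** The initialization in [1, Algorithm 1] divides the request fairly among $\lceil\lambda/L\rceil$ neighbors of the ingress, chosen by a ranking that is left open. With $\Lambda=5RJ$, the data remain polynomially bounded and $\lceil\lambda/L\rceil=J$. We can make the servers neighbors of the ingress by adding unusable links of bandwidth 1. Any ranking that puts the servers first then produces our starting schedule.

## VII. Existence of Stable States

One might hope to restore convergence by damping, averaging or restarting the iteration. Such changes cannot produce a stable state if none exists. We now show that this case is hard to recognize.

**Theorem 4.** *Deciding whether a binary-encoded single-follower instance has a stable state is $\Sigma_2^p$-hard. This holds on a triangle with leaves attached to one node, with one level, one price and unit link costs.*

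*Proof.* We reduce from deciding whether $\exists c\,\forall y\ \psi(c,y)=1$, where $\psi$ is a Boolean formula [17].

*Switching system.* Build a circuit with inputs $c$, $y$ and one more bit $t$. It accepts if $t=0$ and $y=0$, or if $t=1$ and $\psi(c,y)=0$. The sentence is true if and only if some $c$ has exactly one accepted extension.

Let the circuit have $g$ wires. Create two items $\xi(\omega,0),\xi(\omega,1)$ for each wire. For each input wire of $c$, add $g$ copies of each of its two items. Require that:

- exactly one of $\xi(\omega,0),\xi(\omega,1)$ is chosen;
- copies agree with their originals;
- every gate satisfies (2), and the output is 1.

All solutions have the same cardinality $\kappa\ge2$, so Lemma 1 applies. Put $m=g$. Two states with the same $c$ satisfy $|S'\setminus S|\le g$. Two states with different $c$ satisfy $|S'\setminus S|\ge g+1$. Hence the sentence is true if and only if $S\to S$ for some $S\in\mathcal F$.

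Add two more items, the *twins*, and let $I$ and $M$ include them. Take $\beta$ and $\sigma$ from Section V-C, put $\Delta=(M+3)\sigma+\kappa$, and choose an integer

$$Q>\Delta+\kappa(\sigma+1)+\beta.$$

Multiply the old weights and the target by $2Q$, so that $T\ge4Q$. Give each twin weight $T-Q$. The weight of a set with one twin is an odd multiple of $Q$, and the weight of a set with both exceeds $T$. Thus $\mathcal F$ is unchanged.

*Network.* Take a triangle on the ingress $s$ and two nodes $v_1,v_2$. Attach each $i\in I$ to $v_1$ by an edge of bandwidth $a_i$. Give $sv_1$ the bandwidth

$$B=T-\kappa(\sigma+1)+\beta.$$

Let $\varepsilon$ be as in Lemma 3 with $u_i=a_i$ and $U=\max_ia_i$. Put

$$\Gamma=\max\{(M+2)/\varepsilon,\ 2B\},\qquad L=a(I)+\Delta+\Gamma,\qquad \lambda=3L+a(I)-\Delta.$$

The only level is $L$. The edges $sv_2$ and $v_2v_1$ have bandwidth $\lambda+\Gamma$. All prices and link costs are 1.

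*Possible plans.* Consider any compatible plan and schedule. Define the *deficit* of a leaf as $d_i=a_i-x_i$, and that of a triangle node $v$ as $L-x_v$. The deficits are positive and sum to $\Delta$, so all nodes have positive pieces.

The pieces of $v_1$ and $v_2$ exceed $L-\Delta>B$, so they avoid $sv_1$. The plan is therefore determined by the set $S$ of leaves routed through $sv_1$. These leaves are reached in two hops and the others in three. So the leader maximizes $x(S)$ subject to $x(S)<B$.

For every $S'\subseteq I$, we have $a(S')-\Delta<x(S')\le a(S')$. Sets with $a(S')>T$ are thus infeasible. Sets with $a(S')<T$ are feasible and satisfy

$$x(S')\le T-Q<T-\kappa(\sigma+1)-1.\tag{6}$$

Now let $x$ be the follower's response to the plan given by $S$.

*Case 1: $a(S)=T$.* Let $\bar x$ have deficit $\sigma+1$ on $S$ and deficit $\sigma$ at all other nodes. This is a compatible schedule, and it leaves spare bandwidth $\beta$ on $sv_1$.

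Let $\Phi_1$ consist of the processing delays of the leaves and the delays of the two wide links. Then $\Phi_1\le(M+2)/\Gamma\le\varepsilon$. By (3), all partial derivatives of $\Phi_0=\Phi-\Phi_1$ are equal at $\bar x$. Lemma 3 shows that, for every $S'\in\mathcal F$, the load $x(S')$ is within $1/8$ of

$$T-\kappa(\sigma+1)+|S'\setminus S|.$$

So a set $S'\in\mathcal F$ is feasible and better than $S$ exactly when $1\le|S'\setminus S|\le m$. By (6), no set outside $\mathcal F$ is feasible and better. Hence the state is stable if and only if $S\to S$.

*Case 2: $a(S)<T$.* Some twin $j$ is not in $S$, and the set $\{j\}$ is feasible. We show that $x_j>x(S)$, so that the state is not stable.

If $a(S)\le T-2Q$, then $x_j>T-Q-\Delta>x(S)$. Otherwise $a(S)=T-Q$. Pick $i\in S$. The pieces $i$ and $j$ are positive, so their marginal costs are equal. Consequently,

$$d_j^{-2}+3\Gamma^{-2}\ \ge\ d_i^{-2}+B^{-2}.$$

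Since $\Gamma\ge2B$, we get $d_j<d_i$. Therefore $x_j=T-Q-d_j>T-Q-d_i\ge x(S)$.

Together, the two cases show that a stable state exists if and only if the sentence is true. ∎

**Remark.** Unless the polynomial hierarchy collapses, no polynomial-time algorithm decides whether a stable state exists, even if it may call a mixed-integer linear programming solver at unit cost.

## VIII. Numerical Example

Stable states can already be absent on three nodes. Take a triangle on the ingress $s$ and nodes $v_1,v_2$. There is one request, of rate 144. The levels are 30, 40 and 50, the price is 1, and $w_p=w_l=10$.

| Edge | Bandwidth | Cost |
|---|---|---|
| $sv_1$ | 50 | 0.1 |
| $sv_2$ | 85 | 0.5 |
| $v_1v_2$ | 100 | 0.001 |

Except for the unequal link costs, these values lie within the ranges used in the experiments of [1].

In every compatible schedule, all three pieces lie in $(44,50)$, so all nodes have level 50. The two remote pieces sum to more than 94, so they leave $s$ on different links. Only two plans remain. In the *direct* plan, each remote piece travels one hop. In the *crossed* plan, each travels through the other's destination.

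Fix either plan and consider the follower's response. Let $50-d_0$ be the local piece, and let $50-d_1$ and $50-d_2$ be the pieces that leave on $sv_1$ and $sv_2$. Then $d_0+d_1+d_2=6$. Put $\chi=1$ for the crossed plan and $\chi=0$ for the direct one. Equality of marginal costs gives

$$\frac1{d_0^2}=\frac2{d_1^2}+\frac{\chi}{(50+d_1)^2}=\frac1{d_2^2}+\frac1{(35+d_2)^2}+\frac{\chi}{(50+d_2)^2}.$$

Hence $d_1\ge\sqrt2\,d_0$ and $d_2\ge d_0$, which gives $d_0<1.76$. It follows that

$$d_2^{-2}>1.76^{-2}-35^{-2}-50^{-2}>1.8^{-2}.$$

So $d_2<1.8$ and $d_1>2.4$. The piece on the expensive link therefore exceeds the piece on the cheap link by more than 0.6.

The other plan is compatible with this schedule, and it exchanges the first links of the two pieces. Switching to it saves the leader more than $0.4\cdot0.6-0.001\cdot100=0.14$. Neither plan is stable, and every run alternates between the two forever.

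## IX. Conclusion

We determined the reach of the convergence guarantee for the alternating algorithm of [1]. Among connected undirected topologies, it holds exactly on trees. With one cycle and one user, runs can be exponentially long, convergence is PSPACE-complete to decide, and the existence of a stable state is $\Sigma_2^p$-hard. On directed two-hop networks, the first two conclusions hold even with bounded bandwidths and costs.

These are worst-case results, and they are consistent with the fast convergence observed in the experiments of [1]. We leave open whether convergence remains PSPACE-hard for one user on a ring when the data are polynomially bounded.
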